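\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\rop}{\mathcal A}
\newcommand{\drop}{\mathcal B}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title{Probing hidden ROPs: signal recovery from quadratic\\ sketches with sublinear calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optical processing unit computes $m$ quadratic random measurements, or rank-one projections (ROP), of a signal in $\R^n$, but keeps its sensing matrix hidden. One learns about this matrix by sketching known patterns, called probes, and a full calibration needs at least $n$ of them. We determine, up to one logarithmic factor, how many probes are needed to decode a stored sketch. For $k$-sparse signals and $k\log n\lesssim m\le n$, this number is $n/\sqrt m+nk/m$. Our decoder is exact on sparse signals and stable on compressible ones, and it runs in polynomial time when $m\gtrsim k^2\log n$. The lower bound holds for all adaptive decoders, whatever their running time. If the probes must be fixed in advance, we show that the optimal number for constant accuracy is of order $n\sqrt{k\log(n/k)/m}$, which is polynomially larger. For $m=n$ and $k=\sqrt n$, up to logarithmic factors, calibration thus costs $n$ probes, the best fixed design $n^{3/4}$, and the best adaptive one $n^{1/2}$.
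\end{abstract}

\section{Introduction}
\label{sec:intro}

Light crossing a scattering medium performs a very large random projection at almost no cost. Optical processing units (OPU)~\cite{saade} and compressive imagers~\cite{liutkus} exploit this fact. Their camera only records intensities, and their sensing matrix is unknown. One can apply the sketching operator to any input, but its adjoint is not available.

There are two established ways to cope with this. The first is to \emph{calibrate} the matrix~\cite{liutkus,dremeau,gupta20} and then run a phase retrieval algorithm. For signals of dimension $n$, which can be of the order of a million, this takes at least $n$ known inputs. The second, developed by Delogne, Schellekens and Jacques~\cite{DSJ} and tested on an OPU in~\cite{DSDJ}, is to give up reconstruction. They prove a sign product embedding (SPE) property, by which the sketches of a sparse signal $x$ and of a pattern $u$ suffice to approximate $\scp{u}{x}^2$. Each new pattern costs one more use of the device, and the answer is informative only if $u$ is already well correlated with $x$. Their motivating task, localisation in an area that is not known beforehand, therefore raises a basic question: \emph{how many patterns must be sketched before a stored sketch reveals its signal?}

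We answer this question up to a factor $\log n$. Given a sketch of size $m\le n$, about
\[
\frac{n}{\sqrt m}+\frac{nk}{m}
\]
adaptively chosen patterns, or \emph{probes}, recover a $k$-sparse signal exactly (Thm.~\ref{thm:upper}). No method can even approximate the signal with fewer (Thm.~\ref{thm:lower}). Camera pixels can thus be traded for calibration frames, and exact recovery is possible although the matrix has been observed on a vanishing fraction of its input dimensions. We also find, up to constants, the cost of the best bank of probes fixed in advance (Thm.~\ref{thm:fixed}). It can be larger by a factor of about $\sqrt k$. By comparison, adaptivity saves at most a logarithmic factor in noisy linear compressive sensing~\cite{ACD}.

To our knowledge, these are the first recovery guarantees for a hidden Gaussian sketch with $o(n)$ probes, and the first lower bounds for this problem. The theory of sparse phase retrieval~\cite{NJS,CLM,JH}, including its recent instance optimal form~\cite{CM}, assumes a known matrix. Gupta et al.~\cite{gupta19} recover the phases of measurements made with an unknown matrix by interference with reference inputs. We use their idea on the probes, but it does not apply to a signal of which only the sketch remains. Recent results on linear algebra without the transpose show that general linear systems and least squares problems need of the order of $n$ forward products, even when perfectly conditioned~\cite{DEM,HHT}. Our results quantify how far sparsity lowers this barrier for a Gaussian matrix, with the signs of the measurements missing as well.

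Our proofs borrow several known ideas. The decoder uses bisection as in adaptive sensing~\cite{DAC}, sampling of coordinates according to their energy~\cite{MW}, an exhaustive search on small supports as in sparse PCA~\cite{DKWB}, alternating minimisation~\cite{NJS,JH} and CountSketch~\cite{CCF}. Its last stage is analysed in the spirit of~\cite{zhang}. The lower bounds use truncated likelihood ratios, as in~\cite{SER}. The main new ingredients are a growth process in which the part of the signal already found amplifies the rest, and a bound showing that the information carried by adaptive probes is quadratic in the signal energy that they capture.

Sec.~\ref{sec:model} describes the model, Sec.~\ref{sec:results} states the results and Sec.~\ref{sec:examples} illustrates them. All proofs are in App.~\ref{sec:proofs}.

\section{Probing hidden rank one projections}
\label{sec:model}

We work in the real Gaussian model of~\cite{DSJ}. The hidden matrix $A\in\R^{m\times n}$ has independent rows $a_i\sim\mathcal N(0,I_n)$, and we take $m$ even. The quadratic sketch and its debiased version (DROP) are
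\[
\rop(x):=\big((a_i^\top x)^2\big)_{i=1}^m,\qquad
\drop(x):=\big(\rop_{2i-1}(x)-\rop_{2i}(x)\big)_{i=1}^{m/2}.
\]
A \emph{decoder with $q$ probes} receives $\rop(x)$, chooses $u_1,\dots,u_q\in\R^n$, observes each $\rop(u_t)$ and returns $\hat x$. It may be randomised, and $u_t$ may depend on $\rop(x)$ and on the previous answers. The decoder is \emph{non-adaptive} if its probes depend on neither. Probabilities refer to $A$ and to the decoder, the signal being fixed. We measure errors by $\dist(\hat x,x):=\min_\pm\|\hat x\pm x\|$. We write $\Sigma_k$ for the set of $k$-sparse vectors and $\sigma_k(x):=\min_{z\in\Sigma_k}\|x-z\|$. A signal is \emph{flat} if it has exactly $k$ non-zero entries, all of the same magnitude. The letters $C,c$ denote positive absolute constants that may change from line to line.

Two observations will be used throughout. First, probes can be made linear~\cite{gupta19}. If $e_1$ is the first basis vector, then
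\begin{equation}
\label{eq:polar}
\sign(a_{i1})\,a_i^\top u=\frac{\rop_i(u+e_1)-\rop_i(u-e_1)}{4\sqrt{\rop_i(e_1)}}.
\end{equation}
Changing the signs of the rows of $A$ does not change $\rop$. After one initial probe, a product $Au$ therefore costs two probes.

Second, we exchange the roles of the signal and the pattern in the SPE. Define
\begin{equation}
\label{eq:M}
M:=\frac{\pi}{2m}\sum_{i=1}^{m/2}\sign(\drop_i(x))\,\big(a_{2i-1}a_{2i-1}^\top-a_{2i}a_{2i}^\top\big),
\end{equation}
so that $u^\top Mu=\frac{\pi}{2m}\scp{\sign(\drop(x))}{\drop(u)}$. For a unit vector $x$, the expectation of this quantity is $\scp ux^2$~\cite[App.~A]{DSJ}, that is, $\Ex M=xx^\top$. The matrix $M$ is hidden, but $u^\top Mv$ can be computed from $Au$ and $Av$.

\section{Signal recovery with few probes}
\label{sec:results}

For sparse signals we assume that $n\ge2$ and, for a large enough absolute constant $C_0$,
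\begin{equation}
\label{eq:regime}
C_0\,k\log n\le m\le n.
\end{equation}

\begin{thm}[Recovery]
\label{thm:upper}
Under~\eqref{eq:regime}, there is a decoder with
\begin{equation}
\label{eq:upper}
q\le C\Big(\frac{n\log(2k)}{\sqrt m}+\frac{nk\log n}{m}\Big)
\end{equation}
probes such that, for every fixed $x\in\R^n$, with probability at least $9/10$,
\[
\dist(\hat x,x)\le C\,\sigma_k(x).
\]
In particular, $\hat x=\pm x$ if $x\in\Sigma_k$. The running time\footnote{We work in real arithmetic and count a symmetric eigendecomposition as a polynomial-time operation.} is $n^{O(1+k^2\log(n)/m)}$. If $x$ is known to be flat, the factor $\log(2k)$ can be removed from~\eqref{eq:upper}.
\end{thm}

The number of probes does not depend on the dynamic range of $x$. The running time is polynomial for $m\gtrsim k^2\log n$, which is the usual condition for efficient sparse phase retrieval with a \emph{known} matrix~\cite{CLM,JH}. Both terms of~\eqref{eq:upper} are necessary.

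\begin{thm}[Optimality]
\label{thm:lower}
Assume~\eqref{eq:regime}. If a decoder with $q$ probes achieves $\dist(\hat x,x)\le1/4$ with probability at least $1/2$ for every flat unit vector $x\in\Sigma_k$, then
\[
q\ge c\Big(\frac{n}{\sqrt m}+\frac{nk}{m}\Big).
\]
This remains true if each probe $u$ returns $Au$ instead of $\rop(u)$.
\end{thm}

The two bounds always agree within a factor $C\log n$. For flat signals and $m\ge k^2\log^2n$ they agree within a constant: the optimal number of probes is then $\Theta(n/\sqrt m)$, whatever the sparsity.

Let us explain informally where the two terms come from. Probes chosen without knowledge of $x$ capture a fraction $r\simeq q/n$ of its energy. They then carry about $mr^2$ nats of information, so nothing is learnt before $r\simeq m^{-1/2}$. Next, doubling $r$ requires locating about $kr$ more coordinates. This is affordable only if $mr^2\gtrsim kr$, that is, $r\gtrsim k/m$. Beyond both thresholds the process sustains itself. Accordingly, our decoder first finds a small \emph{seed} of coordinates. It then \emph{grows} this set, using its current estimate $v$ as a reference beam, since $u^\top Mv\approx\scp vx\scp ux$ is linear in $u$. Finally, it \emph{refines} the estimate by sketching the back-projection of the residual, which it cannot afford to compute in full.

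Our last result shows that both adaptivity and the structure of $\Sigma_k$ are essential. We say that a decoder \emph{succeeds on} a set $\mathcal S$ of unit vectors if $\dist(\hat x,x)\le1/4$ with probability at least $1/2$ for every $x\in\mathcal S$.

\begin{thm}[Fixed probes and general signal spaces]
\label{thm:fixed}
Let $n\ge2$ and $C_0d\le m\le n$.
\begin{enumerate}
\item[(i)] If $\mathcal S$ consists of the unit vectors of $N$ subspaces of dimension $k$, with $k+\log N\le d$, then a non-adaptive decoder succeeds on $\mathcal S$ with $Cn\sqrt{d/m}$ probes.
\item[(ii)] Under~\eqref{eq:regime}, the smallest number of probes of a non-adaptive decoder that succeeds on the unit vectors of $\Sigma_k$ is $\Theta\big(n\sqrt{k\log(n/k)/m}\big)$.
\item[(iii)] If $d\ge C_0\log n$, there is a set of at most $e^d$ unit vectors on which no decoder, even an adaptive one, succeeds with fewer than $cn\sqrt{d/m}$ probes.
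\end{enumerate}
\end{thm}

Thus $n\sqrt{d/m}$ is the worst-case cost over signal spaces of complexity $d$. This complexity controls the sketch size required by the SPE, but it does not determine the number of probes: sparse signals are polynomially cheaper than the worst case.

\section{Examples}
\label{sec:examples}

We give three consequences of these theorems. First, the following table lists the optimal numbers of probes in a few regimes, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$m$ & $k$ & Full calibration & Fixed probes & Adaptive probes\\ \hline
$n$ & $1$ & $n$ & $n^{1/2}$ & $n^{1/2}$\\
$n$ & $n^{1/2}$ & $n$ & $n^{3/4}$ & $n^{1/2}$\\
$n$ & $n^{3/4}$ & $n$ & $n^{7/8}$ & $n^{3/4}$\\
$C_0k\log n$ & any & $n$ & $n$ & $n$\\ \hline
\end{tabular}
\end{center}
The last row shows that a maximally compressed sketch requires nearly a full calibration. The savings come from oversampling.

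Second, consider the signal estimation problem of~\cite{DSJ}, with a unit signal $x\in\Sigma_k$ and patterns that are revealed only after the device has been used. With the budget~\eqref{eq:upper}, we obtain $\scp ux^2$ without distortion for all $u\in\R^n$ at once. Conversely, suppose that $\scp ux^2$ is known within $1/50$ for all unit vectors $u$. A near maximiser of these estimates lies within distance $1/4$ of $\pm x$, so Thm.~\ref{thm:lower} applies. Coarse estimation of all patterns and exact recovery therefore have the same cost, up to a factor $\log n$.

Third, suppose that the device is linear and that $Ax$ is given. The refinement stage of our decoder then works on its own, started from zero, with $O(nk\log(n)/m)$ forward products. The term $n/\sqrt m$ is therefore the price of the missing signs.

\section{Conclusion and perspectives}

We have shown that a hidden quadratic sketch can be inverted without calibrating the device, and we have identified the optimal trade-off between sketch size, sparsity and number of probes. For adaptive decoders, a gap of at most $C\log n$ remains between our bounds, and we do not know whether the logarithms in~\eqref{eq:upper} are necessary. Our decoder also assumes real, noiseless measurements and arbitrary real probes. Extending it to the complex, quantised measurements and binary inputs of a physical OPU is a natural next step.

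\appendix
\section{Proofs}
\label{sec:proofs}

We put $L:=\log n$ and $\Lambda:=\log(2k)$. Since $C_0$ is large, so are $n$ and $n/k$. Our decoder is homogeneous in $x$ and returns $0$ on the zero sketch, so we fix a unit vector $x$ and write
\[
M=xx^\top+E,\qquad \bar A:=A/\sqrt m.
\]
For $J\subset[n]$, the vector $x_J$ equals $x$ on $J$ and zero elsewhere, and $\R^J$ is the space of vectors supported on $J$. The matrix $M$ and the events of Lemmas~\ref{lem:spe} and~\ref{lem:local} are unaffected by the signs of the rows of $A$. By~\eqref{eq:polar}, we may thus assume that a product $Au$ is available for two probes.

\subsection{Preliminary estimates}

For fixed unit vectors $u,v$, the variable $u^\top Ev$ is an average of $m/2$ independent centred variables of bounded sub-exponential norm. Bernstein's inequality~\cite[Cor.~5.17]{versh} and a variance computation give
\begin{equation}
\label{eq:bern}
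\Pb\big[|u^\top Ev|>t\big]\le2e^{-cm\min(t,t^2)},\qquad \Ex(u^\top Ev)^2\le C/m.
\end{equation}
We also recall that, for $a\times b$ standard Gaussian matrices, the largest singular value is at most $\sqrt a+\sqrt b+t$ and the smallest is at least $\sqrt a-\sqrt b-t$, with probability at least $1-2e^{-t^2/2}$~\cite[Cor.~5.35]{versh}. Our first lemma is a bilinear SPE, valid at all sparsity levels.

\begin{lemma}
\label{lem:spe}
Let $H(s):=s\log(en/s)$. With probability at least $1-C/n$,
\[
|u^\top Ev|\le C_1\sqrt{H(s)/m}
\]
for all $1\le s'\le s\le n$ with $H(s')\le m$ and all unit vectors $u\in\Sigma_s$, $v\in\Sigma_{s'}$.
\end{lemma}

\begin{proof}
If $H(s)\le m$, take $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $s$. There are at most $e^{CH(s)}$ pairs of net points, and the supremum of $|u^\top Ev|$ is at most twice its maximum over these pairs. By~\eqref{eq:bern}, for $C_1$ large the bound fails with probability at most $2e^{-2H(s)}\le2n^{-2}$.

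A union bound on singular values also gives, with probability at least $1-C/n$, that $\|Au\|\le\sqrt m+C\sqrt{H(s)}$ for all $s$ and all unit $u\in\Sigma_s$. If $H(s')\le m<H(s)$, then~\eqref{eq:M} yields $|u^\top Ev|\le1+\frac{\pi}{2m}\|Au\|\|Av\|\le C\sqrt{H(s)/m}$.
\end{proof}

The second lemma gathers standard facts behind the local convergence of phase retrieval methods. We fix $\eta:=1/100$.

\begin{lemma}
\label{lem:local}
There is an absolute constant $\rho\in(0,1)$ with the following property. For any constant $D\ge1$, if $C_0$ is large enough in terms of $D$, then with probability at least $1-C/n$:
\begin{enumerate}
\item[(a)] $\|\bar A\|\le3\sqrt{n/m}$, $\big|\|\bar Ax\|-1\big|\le\rho/2$ and $\min_i|a_i^\top x|\ge n^{-2}$;
\item[(b)] $|\scp{\bar Af}{\bar Af'}-\scp f{f'}|\le\eta\|f\|\|f'\|$ whenever $f,f'\in\R^J+\R x$ and $|J|\le Dk$;
\item[(c)] for all $w\in\Sigma_{Dk}$ with $\|x-w\|\le\rho$, the set $I:=\{i:(a_i^\top w)(a_i^\top x)\le0\}$ satisfies $\|(\bar Ax)_I\|\le\frac\eta2\|x-w\|$.
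\end{enumerate}
\end{lemma}

\begin{proof}
Items (a) and (b) follow from the singular value bounds, a union bound over $J$, and $\Pb[|a_i^\top x|\le t]\le0.8\,t$. For (c), let $\gamma>0$ be small and $\rho^2:=\gamma^3/2$. With probability at least $1-e^{-c\gamma m}$, at most $\gamma m$ indices satisfy $|a_i^\top x|\le\gamma$. Put $f=x-w$. On $I$ we have $|a_i^\top x|\le|a_i^\top f|$, and $\|Af\|^2\le2m\rho^2$ by (b). Hence $|I|\le\gamma m+2m\rho^2/\gamma^2=2\gamma m$. A union bound over all row sets of size at most $2\gamma m$ and all $J$ now gives, with the required probability,
\[
\|(\bar Ax)_I\|\le\|(\bar Af)_I\|\le C\big(\sqrt{\gamma\log(e/\gamma)}+\sqrt{DkL/m}\big)\|f\|.
\]
Choose first $\gamma$ small, independently of $D$, and then $C_0$ large.
\end{proof}

\subsection{Random trees}

Let $g\le n$ be a power of two. A \emph{random tree of width $g$} is a uniformly random ordered list of $g$ distinct indices of $[n]$, each with an independent random sign. Its \emph{nodes} are the dyadic segments of the list, and we identify a node with its signed indicator vector $u\in\{0,\pm1\}^n$. There are $g/s$ nodes of size $s$, for $s=1,2,4,\dots,g$. For such a node and any fixed $h\in\R^n$,
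\begin{equation}
\label{eq:moments}
\|u\|^2=s,\qquad \Ex\scp uh^2=\frac sn\|h\|^2,\qquad
\Ex\scp uh^4\le\frac{3s^2}{n^2}\|h\|^4+\frac sn\|h\|_4^4.
\end{equation}
To \emph{explore} a tree with a given test, we test its root and then, recursively, both children of each node that passes. Each of our tests needs a single new product $Au$. The cost of an exploration is therefore at most $C(1+Z)$ probes, where $Z$ is the number of nodes in the whole tree that would pass.

Given $h$, a level $\tau>0$ and an index $j$ with $|h_j|\ge\tau$, we say that the tree \emph{isolates} $j$ if $j$ is a leaf, every node containing $j$ satisfies $|\scp uh|\ge\tau/2$, and every other leaf $i$ satisfies $|h_i|<\tau/2$. These events are disjoint for distinct $j$.

\begin{lemma}
\label{lem:tree}
If $24g\|h\|^2\le n\tau^2$ and $|h_j|\ge\tau$, the tree isolates $j$ with probability at least $g/(2n)$.
\end{lemma}

\begin{proof}
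The index $j$ is a leaf with probability $g/n$. Condition on its position. In a node of size $s$ containing $j$, the contribution of the other indices to $\scp uh$ has second moment at most $s\|h\|^2/n$. Its magnitude exceeds $\tau/2$ with probability at most $4s\|h\|^2/(n\tau^2)$, and the sizes of these nodes add up to less than $2g$. Similarly, some other leaf has $|h_i|\ge\tau/2$ with probability at most $4g\|h\|^2/(n\tau^2)$. The total is at most $12g\|h\|^2/(n\tau^2)\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We fix, in this order, the absolute constants
\[
\epsilon:=\frac{\rho^2}{16},\quad \delta:=\frac\epsilon4,\quad
K_1:=\Big\lceil\frac{10^6}{\epsilon}\Big\rceil,\quad
K_2:=\frac{2C_1^2K_1}{\delta^2},\quad D:=2K_1+36,
\]
and finally $C_0$. Set
\[
\lambda_0:=\max\Big(\frac1{8k},\frac{K_2kL}{m}\Big)\le\frac18 .
\]
Since $H(s)\le2sL$, on the event of Lemma~\ref{lem:spe} we have
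\begin{equation}
\label{eq:noise}
|u^\top Ev|\le\delta\sqrt{\frac{s\lambda_0}{K_1k}}\qquad\text{for all unit }u,v\in\Sigma_s,\quad s\le2K_1k.
\end{equation}
Let $\lambda(J)$ be the largest eigenvalue of the principal submatrix $M_{JJ}$. It can be computed from the columns of $A$ indexed by $J$, at a cost of two probes per column.

Each of the three stages below is aborted if it exceeds its stated budget of probes or steps. The decoder returns $0$ if a stage fails, or if its final estimate has norm larger than $4\|\bar Ax\|$. The budget~\eqref{eq:upper} is then always respected. Moreover $\dist(\hat x,x)\le7$ on the event of Lemma~\ref{lem:local}(a), which proves the theorem when $\sigma_k(x)^2>\epsilon/4$. We assume from now on that $\sigma_k(x)^2\le\epsilon/4$, and we let $S$ index the $k$ largest entries of $x$ in magnitude.

\paragraph{Stage 1: finding a seed.}
A \emph{seed} is a set $J$ with $|J|\le K_1k\lambda_0$ and $\lambda(J)\ge\lambda_0$. We run two searches and keep any seed that they find. Call $j$ \emph{heavy} if $x_j^2\ge2\lambda_0$.

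\emph{First search.} Let $c_1\le1/24$ be a small absolute constant. For each of the $O(\Lambda)$ scales $\mu\in\{2\lambda_0,4\lambda_0,8\lambda_0,\dots\}\cap(0,1]$, let $g$ be the largest power of two not exceeding $c_1\mu\sqrt m$. It exists because $m\lambda_0^2\ge K_2L/8$ is large. Explore $\lceil80n/(c_1\sqrt m)\rceil$ independent trees of width $g$ with the test $u^\top Mu\ge\mu/8$. A visited leaf $j$ with $M_{jj}\ge\lambda_0$ gives the seed $\{j\}$.

A node passes only if $\scp ux^2\ge\mu/16$ or $|u^\top Eu|\ge\mu/16$. The trees are independent of $A$, so~\eqref{eq:bern} and~\eqref{eq:moments} give
\[
\Ex Z\le C\sum_{s=1,2,4,\dots,g}\frac gs\Big(\frac{s}{n\mu}+\frac{s^2}{m\mu^2}\Big)\le C\Big(\frac{L\sqrt m}{n}+1\Big)\le C.
\]
The expected cost of this search is thus at most $Cn\Lambda/\sqrt m$.

Suppose that the heavy indices carry at least half of $\|x\|^2$. Each heavy $j$ has a scale $\mu\in(x_j^2/2,x_j^2]$. By Lemma~\ref{lem:tree} with $h=x$ and $\tau^2=\mu$, a tree of that scale isolates $j$ with probability at least $c_1x_j^2\sqrt m/(8n)$. Summed over all trees, the probabilities of isolating some index are therefore at least $5$. By independence, some tree does so with probability at least $1-e^{-5}>0.99$. The first such tree, and the path to its isolated index, are independent of $A$. By~\eqref{eq:bern}, some node of this path has $|u^\top Eu|>\mu/8$ with probability at most $Cg^2/(m\mu^2)\le Cc_1^2\le0.01$. Otherwise every node of the path passes, since $\scp ux^2\ge\mu/4$, and its leaf satisfies $M_{jj}\ge7\mu/8\ge\lambda_0$. For a flat signal this argument only uses the scale in $(\frac1{2k},\frac1k]$, which removes the factor $\Lambda$.

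\emph{Second search.} This search is run only if $\lambda_0>1/(8k)$, so that $\lambda_0=K_2kL/m$. Put each index in a set $T$ independently with probability $p:=3200\lambda_0\le1$. Read the columns indexed by $T$, and examine all subsets of $T$ of size at most $K_1k\lambda_0$. The expected cost is at most $CnkL/m$, and the time is $n^{O(1+k^2L/m)}$.

Suppose that the heavy indices carry less than half of $\|x\|^2$. Then the set $S'$ of non-heavy indices of $S$ has $\|x_{S'}\|^2>1/4$. This forces $2k\lambda_0>1/4$, so the search is run. Let $J=S'\cap T$ and $X=\|x_J\|^2$. We have $\Ex X\ge p/4$ and $\operatorname{Var}X\le2\lambda_0\Ex X$, so $X\ge p/8$ with probability at least $0.99$. With the same probability, $|J|\le100pk\le K_1k\lambda_0$. When both hold, \eqref{eq:noise} gives $\lambda(J)\ge p/8-\delta\lambda_0\ge\lambda_0$, so $J$ is a seed.

We allow Stage~1 one hundred times the above bound on its expected cost. It then finds a seed with probability at least $0.97-C/n$.

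\paragraph{Stage 2: growing the seed.}
We now condition on the seed and on a matrix $A$ satisfying Lemmas~\ref{lem:spe} and~\ref{lem:local}. We enlarge $J$ one index at a time until $\lambda(J)\ge1-\epsilon$, maintaining
\begin{equation}
\label{eq:inv}
\lambda(J)\ge\lambda_0,\qquad |J|\le K_1k\,\lambda(J).
\end{equation}
Suppose that~\eqref{eq:inv} holds and that $\lambda:=\lambda(J)<1-\epsilon$. Let $v\in\R^J$ be a unit top eigenvector of $M_{JJ}$, and put
\[
h:=Mv-\lambda v=\big(\scp vx\,x+Ev\big)_{J^c},\qquad \mu_j:=h_j^2/\lambda .
\]
The number $\scp uh$ can be computed from $Au$ and the known columns. By~\eqref{eq:noise}, $\|E_{JJ}\|$ and all $|E_{jj}|$ are at most $\delta\lambda$, while any $K_1k$ entries of $Ev$ have joint norm at most $\delta\sqrt\lambda$. Consequently,
\[
(1-\delta)\lambda\le\scp vx^2\le\|x_J\|^2\le(1+\delta)\lambda,\qquad \mu_j\le4 .
\]
It follows that $\|x_{S\setminus J}\|^2\ge1-\epsilon/4-(1-\epsilon+\delta)=\epsilon/2$, and hence that $\|h_S\|\ge\sqrt{\lambda\epsilon}/2-\delta\sqrt\lambda\ge\sqrt{\lambda\epsilon}/4$. With $\mu_*:=\epsilon/(32k)$ and $G:=\{j:\mu_j\ge\mu_*\}$, we obtain
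\begin{equation}
\label{eq:mass}
\sum_{j\in G}\mu_j\ge\frac\epsilon{16}-k\mu_*=\frac\epsilon{32}.
\end{equation}
Lemma~\ref{lem:spe} with $s=n$ also gives $\|h\|^2\le C_2n/m$ for an absolute constant $C_2\ge1$.

\emph{An attempt.} Consider the $O(\Lambda)$ scales $\{\mu_*,2\mu_*,4\mu_*,\dots\}\cap(0,4]$. With probability $1/2$ take $\mu=\mu_*$, and otherwise take a uniformly random scale $\mu$. Put $\tau^2=\lambda\mu$, and let $g$ be the largest power of two not exceeding $m\tau^2/(24C_2)$. It exists because $m\tau^2\ge K_2\epsilon L/32$. Explore a new tree of width $g$ with the test $|\scp uh|\ge\tau/2$. If a visited leaf passes, add one such leaf to $J$. We repeat attempts, updating $\lambda$, $v$ and $h$ after each addition.

\emph{Progress of an attempt.} Let $\lambda'\ge\lambda$ be the eigenvalue after the attempt. Suppose that $j$ is added. Then $\mu_j\ge\mu_*/4$, and in particular $j$ was not in $J$. Restricting $M$ to the span of $v$ and the $j$-th basis vector, and using $M_{jj}\ge-\lambda$, we find
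\begin{equation}
\label{eq:gain}
\lambda'\ge\lambda_{\max}\begin{pmatrix}\lambda&h_j\\h_j&-\lambda\end{pmatrix}=\sqrt{\lambda^2+\lambda\mu_j}\ge\lambda+\tfrac13\min(\lambda,\mu_j).
\end{equation}
The gain is at least $\epsilon/(384k)\ge1/(K_1k)$, so~\eqref{eq:inv} is preserved.

An isolated index is necessarily the one that is added. For $j\in G$, apply Lemma~\ref{lem:tree} at the scale $\mu_*$ and at the largest scale not exceeding $\mu_j$. This shows that $j$ is added with probability at least $c\frac{m\lambda}{n}\max(1/k,\mu_j/\Lambda)$. Now
\[
\max(1/k,\mu_j/\Lambda)\,\min(\lambda,\mu_j)\ge\mu_j\min(1/k,\lambda/\Lambda),
\]
so~\eqref{eq:mass} and~\eqref{eq:gain} give, conditionally on the past,
\begin{equation}
\label{eq:drift}
\Ex\min(\lambda'-\lambda,\lambda)\ge c\,\frac mn\,\frac{\lambda}{k+\Lambda/\lambda}.
\end{equation}

\emph{Cost of an attempt.} Write $h=h'+h''$, where $h'$ collects the contributions of $\scp vx\,x$ and of the $|J|$ largest entries of $Ev$. Then $\|h'\|^2\le C\lambda$. For $s>|J|$, Lemma~\ref{lem:spe} bounds the $s$-th largest magnitude in $Ev$ by $C_1\sqrt{\log(en/s)/m}$. Summing over $s$ gives $\|h''\|^2\le Cn/m$ and $\|h''\|_4^4\le Cn/m^2$. We use the second moment in~\eqref{eq:moments} for $h'$ and the fourth for $h''$. Since $g\le m\tau^2$ and $m\le n$,
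\begin{equation}
\label{eq:cost}
\Ex Z\le C\sum_{s=1,2,4,\dots,g}\frac gs\Big(\frac{s\lambda}{n\tau^2}+\frac{s^2}{m^2\tau^4}\Big)\le C(\lambda L+1).
\end{equation}

\emph{Total cost.} Define
\[
\phi(t):=\Big(L+\frac1t\Big)\Big(k+\frac\Lambda t\Big),\qquad \Phi(\lambda):=\int_{1/(8k)}^{\min(\lambda,2)}\phi(t)\,dt .
\]
Then $0\le\Phi\le C(kL+L\Lambda^2+k\Lambda)\le CkL$. The function $\phi$ is decreasing and $\phi(2t)\ge\phi(t)/4$, so $\Phi(\lambda')-\Phi(\lambda)\ge\frac14\phi(\lambda)\min(\lambda'-\lambda,\lambda)$. By~\eqref{eq:drift}, an attempt increases $\Phi$ by at least $c\frac mn(\lambda L+1)$ in conditional expectation. By~\eqref{eq:cost}, this is at least $cm/n$ times its conditional expected cost. Summing over all attempts, the expected total cost is at most $CnkL/m$. We allow one hundred times this amount. Since every attempt costs at least one probe, the stage is completed with probability at least $0.99$.

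At the end, $|J|\le K_1k+1$, and~\eqref{eq:noise} gives $\scp vx^2\ge1-\epsilon-\delta\ge1-2\epsilon$. Hence $\dist(v,x)\le2\sqrt\epsilon=\rho/2$. Replacing $x$ by $-x$ if necessary, the vector $w:=\|\bar Ax\|\,v$ satisfies $\|x-w\|\le\rho$.

\paragraph{Stage 3: refinement.}
We use the CountSketch guarantee~\cite{CCF}, in the form of~\cite[Sec.~3]{PW}: for any fixed $h\in\R^n$ and $B\ge1$, one can compute from $O(BL)$ random linear measurements of $h$, in polynomial time, a vector $\hat h$ such that $\|\hat h-h\|_\infty\le\|h\|/\sqrt B$ with probability at least $1-n^{-3}$.

Given $J$ and $w\in\R^J$, a \emph{step} defines
\[
b_i:=\sign((\bar Aw)_i)\,|(\bar Ax)_i|,\qquad z:=b-\bar Aw,\qquad h:=\bar A^\top z.
\]
The vectors $b$ and $z$ are known. The vector $h$ is not, but a measurement $\scp uh=\scp{\bar Au}z$ costs two probes. The step tries the values $s=0,1,2,4,\dots$ smaller than $2k$, in increasing order:
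\begin{enumerate}
\item If $s=0$, let $T=\emptyset$. Otherwise, compute a new CountSketch $\hat h$ with $B=\lceil32sn/(\eta^2m)\rceil$, and let $T$ index the $s$ largest magnitudes of $\hat h$ outside $J$.
\item Read the columns indexed by $T$, and let $w'$ minimise $\|b-\bar Aw'\|$ over $\R^{J\cup T}$.
\item If $\|b-\bar Aw'\|\le\|z\|/4$, \emph{accept} $s$, replace $(J,w)$ by $(J\cup T,w')$ and end the step.
\end{enumerate}
We stop and return $w$ if $z=0$, if a step accepts no value, or if the accepted values add up to more than $32k$. The values tried then add up to $O(k)$, so the stage costs at most $CnkL/m$ probes. All the supports considered below have size at most $Dk$. We assume that all CountSketches succeed.

\emph{An accepted step halves the error.} Let $f=x-w$, with $\|f\|\le\rho$. Lemma~\ref{lem:local} gives
\[
\|b-\bar Ax\|\le\eta\|f\|,\qquad(1-2\eta)\|f\|\le\|z\|\le(1+2\eta)\|f\|.
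\]
Upon acceptance, $(1-\eta)\|x-w'\|\le\|z\|/4+\eta\|f\|$, whence $\|x-w'\|\le\|f\|/2$.

\emph{A tried value $s$ is accepted if $\sigma_s(x_{J^c})\le\eta\|f\|$.} We first show that $\|x_{(J\cup T)^c}\|\le10\eta\|f\|$. This is immediate for $s=0$. For $s\ge1$, let $T^*$ index the $s$ largest magnitudes of $x$ outside $J$, and let $U=T\cup T^*$. Lemma~\ref{lem:local}(b) gives $\|(h-f)_U\|\le3\eta\|f\|$. Lemma~\ref{lem:local}(a) gives $\|h\|\le4\sqrt{n/m}\,\|f\|$, so $\|(\hat h-h)_U\|\le\eta\|f\|$. Since $f=x$ on $U$, we have $\|(\hat h-x)_U\|\le4\eta\|f\|$. The choice of $T$ ensures $\|\hat h_{T^*\setminus T}\|\le\|\hat h_{T\setminus T^*}\|$, and therefore
\[
\|x_{T^*\setminus T}\|\le\|x_{T\setminus T^*}\|+8\eta\|f\|\le9\eta\|f\|.
\]
Adding $\|x_{(J\cup T^*)^c}\|\le\eta\|f\|$ proves the claimed bound. It follows that
\[
\|b-\bar Aw'\|\le\|b-\bar Ax_{J\cup T}\|\le12\eta\|f\|\le\|z\|/4.
\]

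\emph{The stage does not stop too early.} Let $J_t$ and $f_t$ be the support and the error after $t$ accepted steps, and let $s_t$ be the next accepted value. Suppose that we stop after $R$ accepted steps, with $\|f_R\|>2\sigma_k(x)/\eta$. Then $z\ne0$. A further step would accept some value, because its largest candidate is at least $k$. It must therefore be that $\sum_{t<R}s_t>32k$.

For $t\le R-8$, put $\Delta_t:=S\cap(J_{t+8}\setminus J_t)$. As $\|x_{J_{t+8}^c}\|\le\|f_{t+8}\|\le2^{-8}\|f_t\|$, we have
\[
\|x_{(J_t\cup\Delta_t)^c}\|\le2^{-8}\|f_t\|+\sigma_k(x)\le\eta\|f_t\|,
\]
and hence $s_t\le2|\Delta_t|$. Each index of $S$ belongs to at most eight of the sets $\Delta_t$, and each of the at most seven remaining values $s_t$ is below $2k$. Thus $\sum_{t<R}s_t\le30k$, a contradiction. The returned vector therefore satisfies $\|x-w\|\le200\,\sigma_k(x)$. Its norm is at most $2$, so it passes the final norm check.

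\emph{Number of steps.} After $O(L)$ steps, $\|f\|\le n^{-3}$. From then on $\|Af\|<n^{-2}$, so $b=\bar Ax$ by Lemma~\ref{lem:local}(a). After one more step, $w$ is always the least squares solution on $J$ for this fixed $b$, and $s=0$ can no longer be accepted. Hence there are $O(L+k)$ steps, and all the CountSketches succeed with probability at least $1-C/n$.

\medskip
The three stages together fail with probability at most $0.04+C/n\le0.1$, and their budgets add up to~\eqref{eq:upper}. Everything except the second search of Stage~1 takes polynomial time. \qed

\subsection{The information carried by adaptive probes}

For the lower bounds, a probe $u$ returns $Au$, and the decoder receives $y:=|Ax|$, taken entrywise. We will draw $x$ at random, so it is enough to treat deterministic decoders. By Gram--Schmidt, we may assume that there are exactly $q<n$ probes and that they are orthonormal. Let $P_t$ be the orthogonal projector onto the span of the first $t$ probes.

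The \emph{transcript} is $(y,z_1,\dots,z_q)$, where $z_t:=Au_t$. Let $\Pb_x$ be its law. Let $\Pb_0$ be its law when $y$ is replaced by the entrywise magnitude of a standard Gaussian vector independent of $A$. The law $\Pb_0$ does not depend on $x$.

\begin{proposition}
\label{prop:change}
For every unit vector $x$, every $0<r\le1/2$ and every event $F$ of the transcript,
\[
\Pb_x[F]^2\le e^{2mr^2}\Big(\Pb_0[F]+\Pb_0\big[\|P_qx\|^2>r\big]\Big).
\]
\end{proposition}

\begin{proof}
Let $\mathcal F_t$ be generated by $y,z_1,\dots,z_t$, and put
\[
r_t:=\|P_tx\|^2,\qquad W_t:=AP_tx=\sum_{s\le t}\scp{u_s}{x}z_s .
\]
Writing $\varphi_\theta$ for the density of $\mathcal N(0,\theta)$, define for $0\le\theta<1$
\[
\ell(\theta,w,y):=\prod_{i=1}^m\frac{\varphi_{1-\theta}(y_i-w_i)+\varphi_{1-\theta}(y_i+w_i)}{2\varphi_1(y_i)}.
\]

First, we claim that on $\mathcal F_t$, and on the event $\{r_t<1\}$, the density of $\Pb_x$ with respect to $\Pb_0$ is $\ell(r_t,W_t,y)$. The vector $y$ has the same law under both measures. Condition on $Ax=\xi$, where $|\xi|=y$. Each $u_s$ is a function of $y,z_1,\dots,z_{s-1}$. By successive conditioning, the density of $(z_1,\dots,z_t)$ at a point is thus the same as if the probes attached to that point had been fixed in advance. For fixed probes, the $z_s$ are independent standard Gaussian vectors, and given them, $Ax\sim\mathcal N(W_t,(1-r_t)I_m)$. By Bayes' formula, conditioning on $Ax=\xi$ multiplies their density by $\prod_i\varphi_{1-r_t}(\xi_i-W_{t,i})/\varphi_1(\xi_i)$. Averaging over the signs of $\xi$ proves the claim.

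Second, we stop the decoder just before it captures too much energy. Since $r_{t+1}$ is $\mathcal F_t$-measurable and $r_t$ is non-decreasing, $T:=\max\{t\le q:r_t\le r\}$ is a stopping time. The event $F':=F\cup\{T<q\}$ belongs to $\mathcal F_T$. With $\ell_T:=\ell(r_T,W_T,y)$, the Cauchy--Schwarz inequality gives
\[
\Pb_x[F]^2\le\Pb_x[F']^2=\big(\Ex_0[\ell_T\mathbf 1_{F'}]\big)^2\le\Ex_0[\ell_T^2]\;\Pb_0[F'].
\]
It remains to show that $\Ex_0\ell_T^2\le e^{2mr^2}$.

Third, we remove the adaptivity by completing the captured energy to exactly $r$. Let $W:=W_T+\sqrt{r-r_T}\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. For every $\alpha\in\R^m$, the process $\exp(\mathrm i\scp\alpha{W_t}+r_t\|\alpha\|^2/2)$ is a bounded $\Pb_0$-martingale. Optional stopping gives $\Ex_0[e^{\mathrm i\scp\alpha W}\mid y]=e^{-r\|\alpha\|^2/2}$. Thus $W\sim\mathcal N(0,rI_m)$, independently of $y$. Since $\varphi_{1-r}*\varphi_{r-r_T}=\varphi_{1-r_T}$, we also have $\ell_T=\Ex_0[\ell(r,W,y)\mid\mathcal F_T]$. By Jensen's inequality, $\Ex_0\ell_T^2\le\Ex_0\,\ell(r,W,y)^2$.

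Finally, let $\psi_j$ be the orthonormal Hermite polynomials. Mehler's formula states that
\[
\frac{\varphi_{1-r}(a-\sqrt r\,b)}{\varphi_1(a)}=\sum_{j\ge0}r^{j/2}\psi_j(a)\psi_j(b).
\]
The symmetrisation in $\ell$ removes the odd terms. Each of the $m$ independent factors of $\ell(r,W,y)$ therefore has second moment $\sum_{j\ge0}r^{2j}$. We conclude that $\Ex_0\ell_T^2\le(1-r^2)^{-m}\le e^{2mr^2}$.
\end{proof}

For a probability measure $\nu$ on the unit sphere, define
\[
\beta:=\sup_{z\in\R^n}\nu\{x:\dist(z,x)\le\tfrac14\},\qquad
\beta_q(r):=\sup_{\rank P\le q}\nu\{x:\|Px\|^2>r\},
\]
where $P$ ranges over orthogonal projectors. Let $p_{\rm s}$ be the probability that $\dist(\hat x,x)\le1/4$ when $x\sim\nu$. Averaging Prop.~\ref{prop:change} over $x$, with Jensen's inequality and Fubini's theorem, gives
\begin{equation}
\label{eq:master}
p_{\rm s}^2\le e^{2mr^2}\big(\beta+\beta_q(r)\big).
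\end{equation}
For a non-adaptive decoder, $P_q$ is fixed. Applying the proposition only to those $x$ with $\|P_qx\|^2\le r$ then gives
\begin{equation}
\label{eq:master-fixed}
p_{\rm s}\le\beta_q(r)+e^{mr^2}\sqrt\beta .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $k$ disjoint blocks of $N:=\lfloor n/k\rfloor\ge n/(2k)$ indices. Under $\nu$, the signal has one non-zero entry $\pm k^{-1/2}$ in each block, with independent uniform positions and signs. We claim that
\begin{equation}
\label{eq:prior}
\beta\le N^{-k/2},\qquad \beta_q(r)\le\frac{2q}{nr},\qquad \beta_q(r)\le\exp\Big(\frac{2kq}{n}-\frac{kr}4\Big).
\end{equation}
Two such signals at distance at most $1/2$ agree on at least $7k/8$ blocks. Hence $\beta\le2\cdot2^k(2N)^{-7k/8}\le N^{-k/2}$, as $N$ is large. The second bound is Markov's inequality, since $\Ex\|Px\|^2\le q/(kN)$.

For the third bound, condition on the support $S$ and let $Q=P_{SS}$, so that $0\preceq Q\preceq I$. Then $k\|Px\|^2=\omega^\top Q\omega$ for a uniform sign vector $\omega$. With $\zeta$ standard Gaussian,
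\[
\Ex_\omega e^{\omega^\top Q\omega/4}=\Ex_\zeta\Ex_\omega e^{\zeta^\top Q^{1/2}\omega/\sqrt2}\le\Ex_\zeta e^{\zeta^\top Q\zeta/4}=\det(I-Q/2)^{-1/2}\le e^{\tr(Q)/2}.
\]
The positions in the blocks are independent, and $e^{P_{jj}/2}\le1+P_{jj}$. Therefore $\Ex e^{\tr(Q)/2}\le e^{q/N}$, and Markov's inequality completes the proof of~\eqref{eq:prior}.

Take $r=1/(2\sqrt m)$. If $q\le nr/32$, then~\eqref{eq:master} gives $p_{\rm s}^2\le e^{1/2}(N^{-1/2}+1/16)<1/4$. A successful decoder thus needs $q>n/(64\sqrt m)$. This proves the theorem if $k^2<1024m$, because $k/m<32/\sqrt m$ in that case.

If $k^2\ge1024m$, take $r=k/(32m)$, so that $2mr^2=kr/16\le k$. If $q\le nr/32$, then
\[
p_{\rm s}^2\le e^kN^{-k/2}+e^{-kr/8}\le eN^{-1/2}+e^{-4}<1/4 .
\]
Hence we also have $q>nk/(1024m)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

(i) Let $p=\lceil C'n\sqrt{d/m}\rceil$, with $C'$ a large constant, and let $\theta=p/n$. For $C_0$ large we have $C'd\le p\le n$. Draw a uniformly random orthogonal projector $P$ of rank $p$. By~\eqref{eq:polar}, $2p+1$ non-adaptive probes determine $PMP$. We return a maximiser $\hat x$ of $u^\top PMPu$ over $u\in\mathcal S$.

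The map $\theta^{-1/2}P$ preserves the inner products of unit vectors in a fixed subspace of dimension $k+1$ within $1/200$, except with probability $e^{Ck-cp}$~\cite{DG,BDDW}. By a union bound over the $N$ subspaces, each enlarged by $x$, with probability at least $0.95$ we have
\[
|\scp{Pu}x-\theta\scp ux|\le\theta/200,\qquad\|Pu\|^2\le2\theta\qquad\text{for all }u\in\mathcal S.
\]
Given $P$, the vectors $Pu$ lie in $N$ subspaces of dimension at most $k$ that are independent of $A$. By~\eqref{eq:bern} and the net argument of Lemma~\ref{lem:spe}, with probability at least $0.95$ we also have $|u^\top PEPu|\le C\theta\sqrt{d/m}\le\theta^2/200$ on $\mathcal S$. Thus $|\theta^{-2}u^\top PMPu-\scp ux^2|\le1/50$ on $\mathcal S$. It follows that $\scp{\hat x}x^2\ge24/25$, and so $\dist(\hat x,x)\le1/4$.

\medskip
(ii) The upper bound is (i) with $\binom nk$ subspaces, after enlarging the constant in~\eqref{eq:regime} if necessary. For the lower bound, use the measure of~\eqref{eq:prior}, with $N=\lfloor n/k\rfloor$ and $r^2=k\log(N)/(8m)\le1/4$. If $q\le nr/32$, then~\eqref{eq:master-fixed} gives $p_{\rm s}\le1/16+N^{-k/8}<1/2$.

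\medskip
(iii) Let $q=\lfloor n\sqrt{d/m}/100\rfloor$. Then $q\ge d$, since $n\ge m\ge C_0d$. Draw $\lfloor e^d\rfloor$ independent uniform unit vectors. For a fixed projector $P$ of rank $q$, each of them satisfies $\|Px\|>4\sqrt{q/n}$ with probability at most $e^{-2q}$~\cite[Lemma~2.2]{DG}. By the volumetric bound on $n\times q$ orthonormal frames, the projectors of rank $q$ have an $n^{-1/2}$-net in operator norm of size at most $e^{C_3nqL}$. Let $t=\lceil C_3nL\rceil+1$. The probability that some element of the net has $t$ vectors satisfying this inequality is at most $e^{C_3nqL}e^{dt}e^{-2qt}<1$.

We can therefore fix the vectors so that, for every projector of rank at most $q$, fewer than $t$ of them satisfy $\|Px\|^2>r:=25q/n$. Note that $r\le1/4$ and $2mr^2\le d/8$. Let $\nu$ be uniform on these vectors. Then $\beta_q(r)\le2te^{-d}$. The same bound holds for $\beta$, since $\dist(z,x)\le1/4$ implies that the projection of $x$ onto $\R z$ has squared norm at least $15/16$. By~\eqref{eq:master}, $p_{\rm s}^2\le4te^{-7d/8}<1/4$, because $d\ge C_0L$. \qed

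\end{document}
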